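# A Simple Random Walk with No Computable Optimal Stopping Rule, and the Limits of the Gittins Index Elimination Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every rational discount factor in $(0,1)$ we construct a rational terminal reward on $\mathbb Z^3$, periodic except at two points, such that no optimal stopping time of the simple random walk started at the origin is computable. The sign of the associated Gittins index is not computable either. One exceptional point is never enough. We also show that, in this class of models, it is undecidable whether Sonin's elimination algorithm reaches every state.

MSC: primary 60G40; secondary 03D35; 60J22; 90C40

Key words: Gittins index, Optimal stopping, Simple random walk, Elimination algorithm, Computability

**1. Introduction.** This paper has two aims, both concerning how far the exact calculation of the Gittins index extends beyond finite chains. Sonin (2008) calculates a Generalized Gittins Index (GGI) by eliminating states in decreasing order of the index. He notes that the method also applies to some countable chains, his example being a nearest neighbour walk on a line. He leaves open the description of the countable models in which it reaches every state.

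Our first aim is to exhibit *one* model, with a finite rational description, in which no method whatever calculates the sign of the index or stops optimally (Theorem 1). The chain is the simple random walk on $\mathbb Z^3$. Our second aim is to show that Sonin's question has an easy answer in terms of the index (Proposition 1), but no decidable answer in terms of the data, even for this walk (Theorem 2).

The notation is as follows. A *reward model with termination* consists of a countable set $X$, a bounded one step reward $c$, and a Markov chain $(Z_n)$ that survives a step from $x$ with probability $\beta(x)$. We assume $\sup_x\beta(x)<1$. For a stopping time $\tau$, $0<\tau\le\infty$, let $R^\tau(x)$ be the expected reward and $Q^\tau(x)$ the probability of termination in the first $\tau$ steps. The GGI is
$$\alpha(x)=\sup_{\tau>0}R^\tau(x)/Q^\tau(x).$$
For constant $\beta$, the classical Gittins index is $(1-\beta)\alpha$.

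Outside Section 2, and unless we say otherwise, $\beta\in(0,1)$ is a fixed rational number, $(Z_n)$ is the simple random walk on $\mathbb Z^3$, and $Pf(x)$ is the average of $f$ over the six neighbours of $x$. A bounded *terminal reward* $g$ defines the problem of maximizing $E_x\beta^\tau g(Z_\tau)$, with payoff zero on $\{\tau=\infty\}$. It also defines a reward model with $c=\beta Pg-g$, in which
$$R^\tau(x)=E_x\beta^\tau g(Z_\tau)-g(x),\qquad Q^\tau(x)=1-E_x\beta^\tau .$$
By the *index of $g$* we mean the GGI of this model. A function is *periodic* if it is invariant under a subgroup of finite index. A *two-defect reward* is a rational-valued function that differs from a periodic one at two points. For such $g$, the reward $c$ is rational and periodic outside a finite set.

Let $v_k$ be the value function for the terminal reward $g+k$. It is the unique bounded solution of $v_k=\max(g+k,\beta Pv_k)$. The advantage of continuing is
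$$u_k=\beta Pv_k-g-k=\sup_{\tau>0}(R^\tau-kQ^\tau).$$
Since $1-\beta\le Q^\tau\le1$,
$$\operatorname{sign}u_k=\operatorname{sign}(\alpha-k),\qquad (1-\beta)|\alpha-k|\le|u_k|\le|\alpha-k|. \tag{1}$$
This is the retirement formulation of Whittle (1980). We write $v=v_0$ and $u=u_0$. As $v-g=u^+$ and $v-\beta Pv=u^-$, Dynkin's formula gives, for every $\tau\ge0$,
$$v(x)-E_x\beta^\tau g(Z_\tau)=E_x\sum_{n<\tau}\beta^nu^-(Z_n)+E_x\beta^\tau u^+(Z_\tau). \tag{2}$$
Thus $\tau$ is optimal if and only if it never continues where $\alpha<0$ and never stops where $\alpha>0$.

A stopping time is *computable* if an algorithm decides, for each finite path, whether it stops at the end of that path. We abbreviate "recursively enumerable" to r.e. There exist disjoint r.e. sets $A_0,A_1$ of positive integers that are *recursively inseparable*: no decidable set contains $A_0$ and misses $A_1$ (see Rogers (1967)). Related work is discussed in Section 7.

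**2. The Elimination Algorithm on a Countable State Space.** Put $d(x)=c(x)/(1-\beta(x))$. A stage of the Gittins Index Elimination (GIE) algorithm finds the set $D$, possibly infinite, on which $d$ attains its supremum. It then passes to the chain observed outside $D$. The reward and the risk of termination of each excursion into $D$ are charged to the state from which it starts. Let $D_1,D_2,\dots$ be the successive sets. We say that the algorithm *succeeds* if they are nonempty as long as states remain, and their union is $X$. This is the property in Sonin's question.

We use two results of Sonin (2008, Theorems 1 and 2). Let $V(x,k)$ be the optimal value when one may retire with payoff $k$ at any time before termination. First, $\alpha(x)=\inf\{k:V(x,k)=k\}$. Second, eliminating a set of states on which $c(x)+\beta(x)k>k$ does not change $V(\cdot,k)$ at the other states. The following is a short consequence.

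**Proposition 1.** *The GIE algorithm succeeds if and only if, for every $x$, only finitely many values of $\alpha$ exceed $\alpha(x)$. In that case the number of stages equals the number of values of $\alpha$.*

Proof. Let $d^*=\sup d$. Summing over the steps made before $\tau$ and before termination, we have
$$R^\tau(x)-d^*Q^\tau(x)=E_x\sum_n(1-\beta(Z_n))(d(Z_n)-d^*)\le(1-\beta(x))(d(x)-d^*).$$
Hence $d(x)\le\alpha(x)\le d^*-(1-\beta(x))(d^*-d(x))$. So $\sup\alpha=d^*$ and $D_1=\{\alpha=d^*\}$.

Eliminating $D_1$ preserves $V(\cdot,k)$ for all $k<d^*$, and therefore preserves $\alpha$ outside $D_1$. The new model again has bounded rewards and $\sup\beta(x)<1$. By induction, $D_i$ is the set where $\alpha$ takes its $i$-th largest value, and it is empty if the remaining values have no largest element. The proposition follows. ∎

**3. Prescribed Indices and Their Perturbation.** We first prescribe a periodic index. The idea is to read the Representation Identity of Sonin (2008) backwards; see also Bank and El Karoui (2004).

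Let $a:\mathbb Z^3\to\{-1,0,1\}$ be periodic. Let $T$ be independent of the walk, with $\Pr(T\ge n)=\beta^n$ for $n\ge0$. Put
$$m=\min_{0\le n\le T}a(Z_n),\qquad \bar g(x)=-E_xm .$$
A bar marks quantities that refer to $\bar g$.

**Lemma 1.** *The function $\bar g$ is periodic, rational and computable from $a$. Its index is $a$.*

Proof. For $j=0,1$, the function $h(x)=\Pr_x(m\ge j)$ is the unique bounded solution of $h=I(a\ge j)(1-\beta+\beta Ph)$. By periodicity this is a finite rational linear system, which proves the first statement.

Put $f(x)=E_x(k-m)^+$ and $m'=\min_{1\le n\le T}a(Z_n)$, with $m'=+\infty$ if $T=0$. Then
$$\beta Pf(x)=E_x(k-m')^+,\qquad \bar g(x)+k=E_x(k-m).$$
Both are at most $f(x)$. The first equals $f(x)$ if $a(x)\ge k$, and the second equals $f(x)$ if $a(x)\le k$. In the remaining cases the event $\{T=0\}$ makes the inequality strict. Thus $f=\bar v_k$ and $\operatorname{sign}\bar u_k=\operatorname{sign}(a-k)$ for all $k$. Now apply (1). ∎

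From now on $\varepsilon=(1-\beta)/2$.

**Lemma 2.** *Let $g=\bar g+\eta$ and $k\in\{-1,0,1\}$. Suppose that $|\eta|\le\varepsilon$, $|W|\le\varepsilon$, and*
$$W=\begin{cases}\beta PW&\text{where }a>k,\\ \max(\eta,\beta PW)&\text{where }a=k,\\ \eta&\text{where }a<k.\end{cases}\tag{3}$$
*Then $u_k=\bar u_k+\beta PW-\eta$.*

Proof. Put $f=\bar v_k+W$, so that $\beta Pf-g-k=\bar u_k+\beta PW-\eta$. By Lemma 1 and (1), $|\bar u_k|\ge2\varepsilon$ where $a\ne k$. Hence $f=\beta Pf\ge g+k$ where $a>k$, and $f=g+k\ge\beta Pf$ where $a<k$. Where $a=k$ we have $\bar v_k=\beta P\bar v_k=\bar g+k$, so again $f=\max(g+k,\beta Pf)$. Therefore $f=v_k$. ∎

We shall make the solution of (3), with $k=0$, carry out a computation. There are two obstacles. The equation is monotone, so it offers no negation. The walk is reversible, so later parts of the computation act back on earlier parts. We overcome both by sending every signal as a pair $(\psi,-\psi)$, arranged so that unwanted influences either cancel exactly or are cut off by the maximum in (3).

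**4. Railways and Their Equations.** A *railway* is a directed graph whose underlying undirected graph is simple. Its vertices are called *cells* and its edges *tracks*. There are two kinds of cells.

- A *plain* cell has at most one incoming and at most two outgoing tracks.
- A *junction* has exactly three neighbours, all plain: its *stem* and its *branches* 0 and 1. In a *merge* the tracks lead from the branches to the junction and on to the stem. In a *switch* they lead the opposite way.

Each switch has an assigned merge, its *lever*, and different switches have different levers. The group $\mathbb Z^2$ acts freely on this structure by *shifts*, with finitely many orbits. Finally, one plain cell $o$ is chosen as the *root*. It has no incoming track and one outgoing track, which leads to a plain cell.

A train starts at $o$ and covers one track per unit of time. From a plain cell it follows every outgoing track, splitting if there are two. From a merge it goes to the stem. From a switch it goes to branch $i$ if some train has earlier entered the lever from branch $i$. The railway is *proper* if the following two conditions hold.

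(P1) No cell is entered twice.

(P2) If a switch $x$ is entered, then its lever $y$ has been entered earlier. Moreover, if $z$ is the last common cell of the routes from $o$ to $x$ and to $y$, then $\operatorname{dist}(z,x)>2\operatorname{dist}(z,y)$, with distances measured along the routes.

The visited cells and the used tracks then form a tree $\mathcal T$ rooted at $o$. All tracks at a visited plain cell belong to $\mathcal T$. At a visited junction, the tracks to the stem and to exactly one branch belong to $\mathcal T$, and the other branch is an unvisited cell.

Computing with trains goes back to Chalcraft and Greene (1994). To use each cell only once we follow the zig-zag simulation familiar from tile assembly; see Cook et al. (2011).

**Lemma 3.** a) *From a Turing machine started on a blank tape one can construct a proper railway whose tree is finite if and only if the machine halts. The height of the tree is at least the number of steps of the machine.*

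b) *Let $A_0,A_1$ be disjoint r.e. sets of positive integers. There is a proper railway with a merge whose shift $z_n$ by $(n,0)$, $n\ge1$, is entered from branch $i$ if $n\in A_i$, and is unvisited if $n\notin A_0\cup A_1$. There is also a cell $s$ such that a path of tracks from $s$ to branch 1 of $z_n$, avoiding all shifts of $o$, can be computed from $n$.*

Proof. a) We may assume that the tape positions are $0,1,2,\dots$, that the head moves at each step, and that it never falls off the left end.

We let a finite automaton write successive configurations in the rows of $\mathbb Z^2$. The square $(n,t)$ holds the symbol at position $n$, possibly the head with its state, and possibly marks for the ends of the row. Row 0 consists of the square $(0,0)$. Even rows are written from left to right and odd rows from right to left. At the end of a row the automaton moves up one square.

Normally it reads the square below and copies it. There are three exceptions. It extends each even row by one blank square, for which it reads nothing, and moves the end mark there. If it reads the head and the current instruction moves the head in the direction of the sweep, it executes the instruction, placing the head on the next square. If it reads a halted head, it stops.

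Until then, at least one instruction is executed in every two rows. The automaton visits no square twice and reads only squares that it has written. Its state determines whether it reads.

Encode the contents of a square by a fixed number of bits, and replace each square by the following block of cells. For each state of the automaton there is an entrance. If the state reads, the entrance is followed by a decision tree of switches that asks for the bits of the square below. Each of these switches has its own lever in the block below. If the state does not read, the tree is trivial.

A leaf of such a tree determines what is written and what happens next. A halting leaf is a dead end. At any other leaf the train splits. One copy goes to each lever of the present block, enters it from the branch given by the relevant written bit, and ends at its stem. One further copy goes through a long chain of plain cells to the appropriate entrance of the next block.

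Tracks with a common destination are joined by additional merges, and plain cells are inserted wherever the definition requires them. The root leads to the initial entrance of block $(0,0)$.

Each block is entered at most once and at most one of its leaves is reached, so (P1) holds. If the long chains are more than twice as long as every route from a leaf to a lever of its block, then (P2) holds. This proves a).

b) Take a machine that enumerates $A_0$ and $A_1$ without repetition. On finding $n\in A_i$ it brings its head to position $n$ and executes a special instruction, "signal $i$". Construct its railway as above.

Add to each block two plain cells $r_0,r_1$ and a merge $z$ whose stem is a dead end. From $r_i$ one track leads to branch $i$ of $z$, and another leads to $r_i$ in the block below. A leaf that executes signal $i$ sends an extra train to $r_i$. This train runs down its column and enters every copy of $z$ on the way from branch $i$. Each column receives at most one signal, so the railway remains proper, and the copies $z_n$ in row 0 behave as stated.

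Finally, add to each block a plain cell with tracks to its own copy in the block on the right and, through a merge, to $r_1$. No train reaches these cells. Let $s$ be the one in block $(0,0)$. The required path goes $n$ blocks to the right and then through $r_1$. ∎

We now associate with a railway an undirected graph $H$, whose vertices we call *nodes*. Every cell $x$ has a *negative node* $x^-$. In addition, a plain cell has one *gate* $x^+$, and a junction has two gates $x^0,x^1$. The edges are listed below.

| Cells | Edges of $H$ |
|---|---|
| adjacent plain cells $x,y$ | $x^+y^+,\ x^-y^-$ |
| junction $x$, its stem $y$ | $x^0y^+,\ x^1y^+,\ x^-y^-$ |
| junction $x$, its branch $y$ with number $i$ | $x^iy^+,\ x^{1-i}y^-,\ x^-y^-$ |
| switch $x$, its lever $y$ | all nine pairs except $x^0y^1$ and $x^1y^0$ |

The negative node of a junction has degree at most $1+2+3=6$, and each of its gates has degree at most 5. A node of a plain cell has at most two edges for each of at most three tracks. So all degrees are at most 6.

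Call a gate *open* if it is $x^+$ for a visited plain cell $x$, or $x^i$ for a junction passed through branch $i$. All other gates are *closed*. For a function $W$ on nodes, let $\Sigma W(\nu)$ be the sum of $W$ over the neighbours of $\nu$ in $H$.

**Lemma 4.** *Let the railway be proper and let $K>6$. There is a positive function $\psi$ on $\mathcal T$, with $\psi(o)=\varepsilon$, which decreases by a factor greater than 3 from parent to child and has the following property. Put $W=\psi(x)$ at the open gate and $W=-\psi(x)$ at the negative node of each visited cell $x$, and $W=0$ at all other nodes. Then*

a) *$\Sigma W=KW$ at all negative nodes and open gates other than $o^-$ and $o^+$;*

b) *$\Sigma W\le0$ at all closed gates. The inequality is strict at the closed gate of a visited merge, and is an equality at both gates of an unvisited merge.*

Proof. Give a walk of length $j$ in $\mathcal T$ the weight $K^{-j}$. Let $\psi(x)/\varepsilon$ be the total weight of the walks from $x$ that end on first reaching $o$. Degrees in $\mathcal T$ are at most 3, so the sum converges, and
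$$K\psi(x)=\sum_{y\text{ adjacent to }x\text{ in }\mathcal T}\psi(y),\qquad x\ne o. \tag{4}$$
If $x'$ is the parent of $x$, then $\psi(x)/\psi(x')$ is the total weight of the walks from $x$ that end on first reaching $x'$. Hence
$$\frac1K\le\frac{\psi(x)}{\psi(x')}\le\frac1K\sum_{j\ge0}\Big(\frac3K\Big)^j=\frac1{K-3}<\frac13 .$$
Since $(K-3)^2>K$, condition (P2) gives, for each visited switch,
$$\psi(\text{its lever})\ge\psi(\text{its stem}). \tag{5}$$

Only visited cells contribute to $\Sigma W$. From the table, the contribution of a visited cell $y$ to the nodes of a cell $x$ is one of the following.

1. *The cells are joined by a track of $\mathcal T$.* The open gate of $x$ receives $\psi(y)$, and $x^-$ receives $-\psi(y)$. If $x$ is a junction, its closed gate receives $\psi(y)$ when $y$ is the stem, and $-\psi(y)$ when $y$ is the branch.

2. *The cells are joined by a track outside $\mathcal T$.* Then $y$ is a junction and $x$ is its unused branch. The gate $x^+$ is joined to the closed gate of $y$ and receives 0. The node $x^-$ receives $\psi(y)-\psi(y)=0$.

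3. *The cells are a switch and its lever, in either order.* Let $y$ be passed through branch $i$. Then $x^i$ and $x^-$ receive $\psi(y)-\psi(y)=0$, and $x^{1-i}$ receives $-\psi(y)$. The gate $x^{1-i}$ is closed, whether or not $x$ is visited.

Negative nodes and open gates thus receive nonzero contributions only in case 1, and (4) gives a).

A gate of an unvisited cell receives a nonzero contribution only in case 3, and that contribution is negative. By (P2) this does not happen at an unvisited merge. At the closed gate of a visited merge,
$$\Sigma W\le\psi(\text{stem})-\psi(\text{branch})<0,$$
because the stem is a descendant of the used branch. At the closed gate of a visited switch, (5) gives
$$\Sigma W=\psi(\text{stem})-\psi(\text{branch})-\psi(\text{lever})<0 .$$
This proves b). ∎

**Example 1.** Let a train run from $o$ through a plain cell $y$ to a merge $x$, and end at the stem $w$. Let $y$ be branch 0 and $y'$ branch 1. For $K=7$, the values of $\psi$ at $o,y,x,w$ are $329,48,7,1$, in units of $\varepsilon/329$. The open gate $x^0$ has $\Sigma W=48+1=7\cdot7$, and the closed gate $x^1$ has $\Sigma W=1-48$. The negative node of $y'$ has $\Sigma W=7-7=0$. Thus nothing travels backwards into the unused branch, although all edges are undirected.

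**5. The Model on the Cubic Lattice.** It remains to draw $H$ in $\mathbb Z^3$. Attach pendant edges so that every node has degree exactly 6. Call the new vertices *dummies*, and call the resulting graph $H'$.

**Lemma 5.** *One can construct integers $\ell\ge2$ and $N\ge1$ and an induced subgraph of $\mathbb Z^3$ that is a copy of $H'$ with each edge replaced by a path of length $\ell$. The copy lies between two horizontal planes and is periodic in the horizontal directions. The shift by $(n,t)$ moves the vertices of $H'$ by $(nN,tN,0)$.*

Proof. Place the vertices at distinct points of $8\mathbb Z^2\times\{0\}$, compatibly with shifts. From a vertex $(p,q,0)$ draw six lattice paths, disjoint except for that vertex. They end in upward vertical rays over the points $(p,q)$, $(p\pm2,q)$, $(p,q\pm2)$ and $(p+4,q)$, the last being reached through height $-1$.

Assign a different ray to each end of each edge. For each edge choose a simple path in $\mathbb Z^2$ that joins the feet of its two rays and has no other point in $2\mathbb Z^2$. Make these choices compatibly with shifts.

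The planar paths have bounded diameter. So, for a large $j$, each is disjoint from its images under the nonzero shifts in $j\mathbb Z^2$. Give the finitely many $j\mathbb Z^2$-orbits of edges distinct positive heights. Draw each edge up its first ray to its height, along its planar path, and down its second ray. The drawn edges meet only at common endpoints.

Dilate the drawing by a large even integer $S$. It becomes an induced subgraph whose paths have even lengths of order $S$. On each path choose one dilated unit segment. In its middle third insert U-shaped detours of width 2, spaced 2 apart, with depths at most $S/4$. The subgraph remains induced, and a detour adds twice its depth to the length. We can therefore add any even length up to a fixed positive multiple of $S^2$. For large $S$ this suffices to make all lengths equal, with periodic choices. ∎

Repeat the copy periodically in the vertical direction, leaving empty layers between the copies. In every copy put

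- $a=0$ at the gates;
- $a=1$ at the interior sites of the paths, and at all negative nodes except the shifts of $o^-$.

Put $a=-1$ at all other sites. In the original copy only, put $\eta(o^+)=\varepsilon$ and $\eta(o^-)=-\varepsilon$, and let $\eta=0$ elsewhere. By Lemma 1, $g=\bar g+\eta$ is a two-defect reward that can be computed from the railway.

**Lemma 6.** *For a proper railway, the reward $g$ has the following properties, where $\psi$ is given by Lemma 4 for a suitable $K>6$.*

a) *At the open gate of a cell $x\ne o$ we have $u=\psi(x)$. At the closed gate of a visited merge $u<0$, and at the gates of an unvisited merge $u=0$.*

b) *$u>0$ wherever $a=1$.*

c) *If $\mathcal T$ is finite, then $\alpha=a$ outside a finite set.*

Proof. Consider a function $W$ that vanishes at the dummies and outside the original copy. On the interior of the path from $\nu$ to $\nu'$, the equation $W=\beta PW$ reads $W_j=(\beta/6)(W_{j-1}+W_{j+1})$. It has a unique solution with given end values. At the site next to $\nu$ this solution equals $\lambda W(\nu)+\kappa W(\nu')$, where $\lambda,\kappa>0$ depend only on $\ell$ and $\beta$. The maximum principle gives $\lambda+\kappa<1$.

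Every node has six paths. Hence, for $W$ extended in this way,
$$\beta PW(\nu)-W(\nu)=\frac{\beta\kappa}{6}\big(\Sigma W(\nu)-KW(\nu)\big),\qquad K=\frac{6(1-\beta\lambda)}{\beta\kappa}>6. \tag{6}$$

Take the values at the nodes from Lemma 4 with this $K$. Then $|W|\le\varepsilon$, and we claim that (3) holds with $k=0$. Where $a=1$ it follows from the construction, (6) and Lemma 4a. At gates other than $o^+$ it follows from (6) and both parts of Lemma 4. At $o^+$ we have $W=\eta=\varepsilon>\beta PW$. Where $a=-1$ we have $W=\eta$.

Lemma 2 now gives $u=\beta PW$ at every gate other than $o^+$, and a) follows from (6) and Lemma 4. Where $a=1$ it gives $u\ge2\varepsilon-\beta\varepsilon>0$, which is b).

For c), we show that (3) has a finitely supported solution with $|W|\le\varepsilon$ for each of the three values of $k$. For $k=0$, the function above has finite support when $\mathcal T$ is finite. For $k=-1$ take $W=0$, which is a solution because $\eta\le0$ where $a=-1$.

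For $k=1$ put $W=\eta$ where $a<1$. The six paths from $o^+$ end at a gate and five dummies, all of which have $a<1$. On their interiors solve $W=\beta PW$ with end values $\varepsilon$ and 0; this solution is positive. At the remaining sites with $a=1$ put $W=0$. None of these sites has a neighbour with $W>0$, so (3) holds.

By Lemma 2, outside a finite set we have $u_k=\bar u_k$ for all $k\in\{-1,0,1\}$. Taking $k=a(x)$ gives $u_k(x)=0$, that is, $\alpha(x)=a(x)$. ∎

**6. Noncomputability of the Index and of the Optimal Stopping Times.**

**Theorem 1.** *Let $\beta\in(0,1)$ be rational and let $A_0,A_1$ be disjoint r.e. sets of positive integers. There are a two-defect reward on $\mathbb Z^3$ and an arithmetic progression of sites $x_1,x_2,\dots$ such that, for the simple random walk,*
$$\alpha(x_n)>0\iff n\in A_0,\qquad\alpha(x_n)<0\iff n\in A_1. \tag{7}$$
*If $A_0$ and $A_1$ are recursively inseparable, then the sign of $\alpha$ is not computable, and no optimal stopping time for the walk started at the origin is computable.*

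Proof. Use the railway of Lemma 3b, and let $x_n$ be the site of the gate $z_n^0$. This gate is open if $n\in A_0$. It is the closed gate of a visited merge if $n\in A_1$. Otherwise it belongs to an unvisited merge. So (7) follows from Lemma 6a and (1). If the sets are inseparable, then $A_0$ is undecidable, and the sign of $\alpha$ is not computable.

Choose the origin at the node $s^-$. Negative nodes of cells joined by a track are adjacent in $H$, and the negative node of branch 1 of $z_n$ is adjacent to $z_n^0$. By Lemma 3b we can therefore compute from $n$ a lattice path $\gamma_n$ from the origin to $x_n$ such that $a=1$ at all its sites but the last. By Lemma 6b, $u>0$ at these sites.

The walk follows $\gamma_n$ with positive probability. By (2), an optimal $\tau$ does not stop on $\gamma_n$ before its end. At the end it continues if $n\in A_0$ and stops if $n\in A_1$. If $\tau$ were computable, the set of $n$ for which it continues would be a decidable set containing $A_0$ and missing $A_1$. ∎

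**Theorem 2.** *Fix a rational $\beta\in(0,1)$. No algorithm decides, given a two-defect reward on $\mathbb Z^3$, whether the GIE algorithm succeeds in the corresponding reward model for the simple random walk. Among the rewards for which it succeeds in finitely many stages, the number of stages is not bounded by any computable function of the description of the reward.*

Proof. Given a Turing machine, construct the reward from the railway of Lemma 3a. By Lemma 6a and (1), the index of the open gate of a cell $x\ne o$ satisfies
$$\psi(x)\le\alpha\le\psi(x)/(1-\beta).$$
Choose an integer $j$ with $3^j\ge1/(1-\beta)$. Along a route from the root, such gates have different indices when their cells are at least $j$ apart. So if the machine makes at least $L$ steps, then $\alpha$ takes at least $L/j$ positive values.

If the machine never halts, $\alpha$ takes infinitely many positive values. The gates in the other vertical copies have $u=\beta PW=0$, and hence index 0. By Proposition 1 the algorithm does not succeed.

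If the machine halts, then $\alpha$ takes finitely many values by Lemma 6c, and the algorithm succeeds in finitely many stages. Their number is at least $1/j$ times the running time. Thus either a decision procedure or a computable bound would solve the halting problem. ∎

The next statement shows that Theorem 1 cannot be improved in several directions. The sets in (7) are always r.e., two defects are necessary, and the simple random walk on a line admits no such example.

**Proposition 2.** *Consider the simple random walk on $\mathbb Z^d$, a rational $\beta\in(0,1)$, and a rational reward $g=\bar g+\eta$, where $\bar g$ is any periodic function and $\eta$ has finite support.*

a) *The sets $\{\alpha>0\}$ and $\{\alpha<0\}$ are r.e.*

b) *If $\eta\ge0$, or $\eta\le0$, or $d=1$, then the first entrance time of some decidable set is optimal from every starting point.*

Proof. a) The $n$-th step of value iteration at a given site is a finite rational calculation. Started from zero, it has error at most $\beta^n\sup|g|$. So a nonzero sign of $u(x)$ is eventually certified.

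b) Put $W=v-\bar v$. Then $|W(x)|\le\beta^{\operatorname{dist}(x,\operatorname{supp}\eta)}\sup|\eta|$, and $u=\bar u+\beta PW$ outside the support of $\eta$. The periodic function $\bar u$ takes finitely many values. Hence, outside a finite set, $u$ has the sign of $\bar u$ wherever $\bar u\ne0$.

If $\eta\ge0$ or $\eta\le0$, then $W$ satisfies the same inequality, and so does $u$ at distant sites with $\bar u=0$. There is therefore a set $B$ with $\{u<0\}\subseteq B\subseteq\{u\le0\}$ that is periodic outside a finite set. It is decidable, and by (2) its first entrance time is optimal.

Now let $d=1$, and let $b$ lie to the right of the support of $\eta$. On $[b,\infty)$, the functions $v$ and $\bar v$ solve the same stopping problem with forced stopping at $b$, where the payoffs are $v(b)$ and $\bar v(b)$ respectively. So $W$ does not change sign on this half-line. The same holds on the left, and the preceding argument applies to each half-line. ∎

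**7. A Comparison with Earlier Negative Results.** That computable data need not give a computable optimal strategy is known for games; see Rabin (1957) and, with discounting, Nachbar and Zame (1996). In those works the data contain an arbitrary program. In Theorem 1 the chain is fixed in advance, and the reward is a finite table repeated periodically and changed at two sites. The computation is carried out by the Bellman equation itself.

Gamarnik (2002) proved that stability is undecidable for constrained random walks in an orthant, with transition laws that encode a counter machine. Etessami and Yannakakis (2015) proved undecidability for recursive Markov decision processes. Piribauer and Baier (2024) reduced the Positivity problem to threshold problems for one-counter processes. These results concern families of specially designed transition laws. They do not give a stopping problem for the simple random walk with no computable solution. A distinction between perturbations of one sign and of both signs, as in Proposition 2, also appears in the study of finite Bellman operators by Varonka and Watanabe (2025).

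The closest setting is that of Cairns (2018). Following Moore and Nilsson (1999), he simulated Turing machines by abelian sandpiles on $\mathbb Z^3$ that are periodic outside a finite set. There signals are whole chips and do not fade. Here they are real numbers that decay exponentially and influence each other in both directions, which is why Lemma 4 is needed. The suppression of a wrong choice by a negative interaction has a combinatorial analogue in the tile systems of Patitz et al. (2011).

Our lower bounds concern exact calculation, and the construction relies on exact ties in the periodic model. They do not prevent approximation of the index or the calculation of nearly optimal rules.

**8. Extensions and Open Problems.** Both theorems hold on $\mathbb Z^d$ for every $d\ge3$. Put $a=-1$ unless all the additional coordinates are even, and replace $\beta/6$ by $\beta/(2d)$ in the path equation. Then (6) holds with the factor $\beta\kappa/(2d)$ and with $K=(2d-6\beta\lambda)/(\beta\kappa)>6$.

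Theorem 1 also holds for a symmetric walk on $\mathbb Z^2$. Move the original copy to the heights $1,\dots,L-2$ for a large $L$, and map $(p,q,h)$, $0\le h<L$, to $(Lp+h,q)$. This carries the construction over to the walk with equally likely steps $(\pm1,0)$, $(\pm L,0)$, $(0,\pm1)$, for which Lemmas 1 and 2 are unchanged.

For the *simple* random walk, the only dimension not settled by Theorem 1 and Proposition 2 is $d=2$. Lemma 5 uses the third dimension to let paths cross. We do not know whether every rational reward on $\mathbb Z^2$ that is periodic outside a finite set admits a computable optimal stopping time.
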